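# Sharp Limits on k-DNF Abduction for Majority and Random Linear Threshold Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In exception-tolerant abduction we seek a k-DNF that holds with probability at least μ and under which a given condition rarely fails. Zhang, Mathew, and Juba gave an approximation algorithm for this task and tested it on random linear threshold rules, where the optimal error was unknown. We study this optimum under the uniform distribution as the number n of attributes grows. For the majority rule and k ∼ κ√n, we determine the limiting trade-off between error and plausibility exactly: the best k-DNF performs like an observer who sees the rule's margin through Gumbel noise. This also gives the sharp constant in O'Donnell and Wimmer's theorem on approximating majority by DNFs. For Gaussian weights, we obtain sharp asymptotics when 1 ≪ k ≪ √n, and, for μ ≤ 1/2, when √n ≪ k ≪ n/√(log n). For Gaussian weights, fixed k, and a discrete family of plausibilities, no k-DNF asymptotically improves on their algorithm's advantage over the trivial explanation by more than 9%. The lower bounds are unconditional and allow negated literals. They rest on a one-sided form of the satisfiability coding lemma.

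## Introduction

Abduction asks for a plausible reason for an observed condition. Suppose that a bank refuses a loan because a weighted sum of a hundred small indicators fell below a cutoff. An explanation such as "the applicant recently moved and missed a payment" is easy to understand. But no short list of indicators decides the sum, so the explanation will have exceptions.

In the formulation of Juba (2016), an explanation of a condition $c$ is a k-DNF $h$. Its *plausibility* is $\Pr[h=1]$ and its *error* is $\Pr[c=0\mid h=1]$. Let $\varepsilon^*$ be the least error at plausibility at least $\mu$. Zhang, Mathew, and Juba (2017) gave a "low-degree" algorithm that comes within a factor $\tilde O(\sqrt{n^k})$ of $\varepsilon^*$, and asked how much room for improvement remains. For the underlying covering problem with $d$ sets, Chlamtáč, Makarychev, and Vakilian (2023) have since obtained the worst-case ratio $\tilde O(d^{1/3})$, and a conditional lower bound close to $d^{1/4}$.

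Such ratios do not tell us how large $\varepsilon^*$ is. This matters in the one experiment of Zhang et al. that separated the algorithms. There, the examples are uniform and $c$ is a linear threshold rule with random, approximately Gaussian weights. Juba's Tolerant Elimination failed, and the low-degree algorithm slightly beat a greedy baseline. The authors argued by analogy with the majority function that no k-DNF could be very accurate. It remained unclear how much of the error was due to the algorithm and how much to the representation.

We address this question asymptotically. Call $1/2$ minus the error of an explanation its *advantage*. For Gaussian weights and $\mu=1/2$, we show that

$$\tfrac12-\varepsilon^*\sim(\ln2)\,k\sqrt{\frac{\ln(n/k^2)}{\pi n}}\quad(1\ll k\ll\sqrt n),\qquad\varepsilon^*\sim0.3129\ldots\frac{\sqrt n}{k}\quad\Big(\sqrt n\ll k\ll\frac n{\sqrt{\log n}}\Big).$$

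For fixed $k$ and $\mu=1-(1-2^{-k})^r$ with $r$ an integer, the low-degree algorithm's advantage is asymptotically within 9% of optimal. By contrast, the other two algorithms have advantage $O(\sqrt{k\log n/n})$ at any fixed plausibility, when run with exact statistics and a natural tie-breaking rule.

For majority, we find the whole limiting curve at $k\sim\kappa\sqrt n$. The closest earlier work is by O'Donnell and Wimmer (2007). They showed that approximating majority to a small constant error requires DNF size $2^{\Omega(\sqrt n)}$, and that a random DNF in the style of Talagrand (1996) achieves error $\varepsilon$ with size $2^{O(\sqrt n/\varepsilon)}$. We prove that this construction is optimal, including the constant in the exponent.

At the heart of the lower bounds is an inequality that limits how quickly a k-DNF can turn on. The coding lemma of Paturi, Pudlák, and Zane (1999) gives such a limit (Traxler 2009; Scheder and Tan 2013), but it is too weak for our purposes by a factor $1/\ln2$. Scheder and Tan removed this factor for monotone formulas. We cannot assume monotonicity, since negations can help in approximating monotone functions (Blais et al. 2014). We show that the monotone bound holds for every k-DNF if we count sensitivity in one direction only. We also allow weights, which lets us apply the bound at each value of the margin separately.

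## The One-Sided Sensitivity of a k-DNF

In this section we prove the inequality. In the following section we apply it to abduction.

### Statement of the inequality

Throughout, $x$ is uniform on $\{-1,1\}^n$, with $+1$ meaning true. A k-DNF is a disjunction of terms with at most $k$ literals each. We write $x^{+i}$ and $x^{-i}$ for $x$ with coordinate $i$ set to $+1$ and to $-1$, and $x^{+X}$ for $x$ with all coordinates in $X$ set to $+1$.

Given a k-DNF $h$ with values in $\{0,1\}$, put

$$Z=1-h,\qquad P(x)=\{i:h(x)=0,\ h(x^{+i})=1\}.$$

Let $\psi(q)=q\ln(1/q)$.

**Theorem 1** *Let $h$ be any k-DNF and let $z\in(0,1]$. Suppose that $f>0$ satisfies $f(x^{+i})\ge zf(x^{-i})$ for all $x$ and $i$. Then*

$$\mathbb E\big[fZ\,(1+z/k)^{|P|}\big]\le\mathbb Ef,\tag{1}$$

*and consequently*

$$\mathbb E\big[f\,|P|\big]\le\frac{\mathbb Ef}{\ln(1+z/k)}\;\psi\!\left(\frac{\mathbb E[fZ]}{\mathbb Ef}\right).\tag{2}$$

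The case of monotone $h$ and constant $f$ is essentially due to Scheder and Tan (2013).

### An algorithm for repairing assignments

We use a variant of the random-order procedure of Paturi, Pudlák, and Zane. Our modification is to fix all of the false coordinates in advance.

**Algorithm 1** Repair

**Input:** a k-DNF $h$ and a point $x$

**Output:** a point $y\le x$

**Procedure:**

1. Fix $y_i=-1$ for every $i$ with $x_i=-1$.
2. Give the other coordinates independent uniform times $t_i\in[0,1]$, and visit them in increasing order of time.
3. On visiting $i$, check whether some term contains the positive literal $x_i$ and has all its other literals already fixed to true. If so, fix $y_i=-1$. Otherwise, fix $y_i=+1$.

**Lemma 2** *If $h(y)=0$ and $z\in(0,1]$, then*

$$\sum_{X\subseteq P(y)}z^{|X|}\Pr[\mathrm{Repair}(y^{+X})=y]\ge(1+z/k)^{|P(y)|}.$$

**Proof of Lemma 2:** Write $P=P(y)$. For each $i\in P$, choose a term $T_i$ satisfied by $y^{+i}$. It contains the positive literal $x_i$, since $y$ does not satisfy it. Let $U_i$ be its other positive variables and $N_i$ its negated variables. Put $u_i=|U_i|+1$ and $v_i=|N_i|$, so that $u_i+v_i\le k$. Note that $U_i\cap P=\emptyset$.

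Suppose that $t_j<t_i$ for all $i\in X$ and all $j\in U_i\cup(N_i\cap X)$. We claim that on input $y^{+X}$, every coordinate is fixed to its value in $y$. This holds after Step 1, and we continue by induction. A visited coordinate with $y_i=+1$ is not lowered, since the responsible term would be satisfied by $y$. A coordinate $i\in X$ is lowered, since the other literals of $T_i$ are already fixed to true.

Call the times $(t_i)_{i\in X}$ *admissible* if $t_j<t_i$ whenever $i\in X$ and $j\in N_i\cap X$. Given these times, the conditions on the sets $U_i$ hold with probability

$$\prod_{j\in\bigcup_{i\in X}U_i}\min\{t_i:i\in X,\ j\in U_i\}\ge\prod_{i\in X}t_i^{u_i-1}.$$

The sum in the lemma is therefore at least $V(P,0)$, where for $Q\subseteq P$ we define

$$V(Q,t)=\sum_{X\subseteq Q}\int_{[t,1]^X}\mathbf 1[\text{admissible}]\prod_{i\in X}z\,t_i^{u_i-1}\,dt_i .$$

We have $V(P,1)=1$. An element $i$ can be the earliest of an admissible $X$ only if $X\cap N_i=\emptyset$, and it then imposes no other constraint. Hence

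$$-\partial_tV(P,t)=\sum_{i\in P}z\,t^{u_i-1}\,V\big(P\setminus(\{i\}\cup N_i),t\big).$$

Put $\Lambda_u=\int_t^1r^{u-1}dr\le1-t$. Dropping the constraints that involve $j$ gives $V(Q,t)\le(1+z\Lambda_{u_j})V(Q\setminus\{j\},t)$. It follows that

$$-\partial_t\ln V(P,t)\ge\sum_{i\in P}\frac{z\,t^{u_i-1}}{(1+z\Lambda_{u_i})(2-t)^{v_i}}.$$

Consider one summand, and let $s=1-t<1$. Since $t(2-t)=1-s^2$, we have $(2-t)^{-v}\ge t^v(1+vs^2)$. We also have

$$\Lambda_u-\Lambda_{u+v}=\int_t^1r^{u-1}(1-r^v)\,dr\le vs^2/2,$$

so $1+z\Lambda_u\le(1+z\Lambda_{u+v})(1+vs^2)$. The summand is thus at least

$$\frac{z\,t^{u+v-1}}{1+z\Lambda_{u+v}}=-\partial_t\ln(1+z\Lambda_{u+v}).$$

Its integral over $[0,1]$ is at least $\ln(1+z/(u+v))\ge\ln(1+z/k)$. ∎

**Proof of Theorem 1:** For each input, the output probabilities of Algorithm 1 sum to one. Therefore

$$\sum_xf(x)\ge\sum_{y:\,h(y)=0}\ \sum_{X\subseteq P(y)}f(y^{+X})\Pr[\mathrm{Repair}(y^{+X})=y].$$

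Since $f(y^{+X})\ge z^{|X|}f(y)$, Lemma 2 gives (1). Jensen's inequality, under the distribution proportional to $fZ$, then gives (2). ∎

### A toy example

Take $k=2$ and $f=z=1$. For $h=x_1\wedge x_2$, the three falsifying points have $|P|=0,1,1$. Since $1+\frac32+\frac32=4$, inequality (1) is tight.

Now let $h$ be the exclusive-or of $x_1$ and $x_2$. The point $(-1,-1)$ has $|P|=2$, so it must collect mass $9/4$. The original procedure gives each falsifying point mass 2, which is too little. Algorithm 1 sends three of the four inputs to $(-1,-1)$.

## Using One-Sided Sensitivity for Exception-Tolerant Abduction

### Explanations of linear threshold rules

Let $\|\theta\|_2=1$, let $S=\langle\theta,x\rangle$, and let the condition be $c=\mathbf 1[S\ge0]$. By negating and reordering attributes, we assume that $\theta_1\ge\dots\ge\theta_n\ge0$. Put $A=\|\theta\|_1$ and

$$\varepsilon^*(k,\mu)=\min\{\Pr[S<0\mid h=1]:h\text{ a k-DNF},\ \Pr[h=1]\ge\mu\}.$$

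*Majority* has $\theta_i=1/\sqrt n$. A *Gaussian rule* is obtained by normalizing a standard Gaussian vector; this is the distribution that the binomial weights of Zhang et al. were chosen to approximate. All limits are as $n\to\infty$ with $\mu\in(0,1)$ fixed. Statements about Gaussian rules hold with probability $1-o(1)$ over the weights.

Let $g$ be standard normal, with distribution function $\Phi$. Let $G$ be an independent Gumbel variable, so $\Pr[G\le u]=\exp(-e^{-u})$. Define

$$F_b(u)=\Pr[u+G\ge b]=1-\exp(-e^{u-b}),$$

$$\mathcal E(\kappa,\mu)=\Pr[g<0\mid\kappa g+G\ge b],\quad\text{where $b$ solves }\Pr[\kappa g+G\ge b]=\mu.$$

**Theorem 3** *Suppose that $\theta_1\to0$, and let $\kappa\in(0,\infty)$.*

1. *If $k\theta_1\to\kappa$, then $\varepsilon^*(k,\mu)\ge\mathcal E(\kappa,\mu)-o(1)$.*
2. *If $k/A\to\kappa$, then $\varepsilon^*(k,\mu)\le\mathcal E(\kappa,\mu)+o(1)$.*

*In particular, for majority and $k/\sqrt n\to\kappa$, we have $\varepsilon^*(k,\mu)\to\mathcal E(\kappa,\mu)$.*

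**Corollary 4** *Fix $\kappa>0$. Among DNFs with at most $2^{\kappa\sqrt n}$ terms, the least probability of disagreeing with majority converges to*

$$\Delta(\kappa)=\min_b\ \mathbb E\,\Big|\Phi\Big(\frac{b-G}\kappa\Big)-\frac12\Big|.$$

*Monotone DNFs attain this limit. As $\kappa\to\infty$, we have $\kappa\Delta(\kappa)\to\min_b\mathbb E|G-b|/\sqrt{2\pi}=0.386\ldots$*

**Theorem 5** *Suppose that $A=\Omega(\sqrt n)$, $k/A\to\infty$, and $k\theta_1/A\to0$. Then*

$$\varepsilon^*(k,\tfrac12)\sim C\,\frac Ak,\qquad C=\sqrt{2/\pi}\;\mathbb E(G-\mathbb EG)_+=0.392\ldots,$$

*and for $\mu<1/2$ we have $\ln\varepsilon^*(k,\mu)\sim-\Phi^{-1}(1-\mu)\,k/A$.*

A Gaussian rule has $A\sim\sqrt{2n/\pi}$ and $\theta_1\sim\sqrt{2\ln n/n}$. So Theorem 5 applies to it when $\sqrt n\ll k\ll n/\sqrt{\log n}$. The next theorem, which we prove in the appendix, covers smaller $k$.

**Theorem 6** *For a Gaussian rule and $1\le k=o(\sqrt n)$, put*

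$$\Gamma=\frac{\psi(1-\mu)}\mu\sqrt{\frac{\ln(n/k^2)}{\pi n}}.$$

*Then $\frac12-\varepsilon^*(k,\mu)\le(1+o(1))\,\Gamma/\ln(1+1/k)$. If also $k\to\infty$, then $\frac12-\varepsilon^*(k,\mu)\sim k\Gamma$.*

### Analysis of the optimal explanations

We use the following standard estimate (see O'Donnell 2014, Chapter 5).

**Theorem 7 (Berry–Esseen)** *For every $t$, we have $|\Pr[S\le t]-\Phi(t)|\le\beta$, where $\beta=\sum_i\theta_i^3\le\theta_1$.*

For a function $f$ on the cube, let $D_if=\frac12(f(x^{+i})-f(x^{-i}))$ and $\bar f_i=\frac12(f(x^{+i})+f(x^{-i}))$.

**Lemma 8** *Put $\zeta_i=\mathbb E[\bar f_i\,D_ih]$. For every $a\in\mathbb R^n$,*

$$\mathbb E\Big[Z\Big(\sum_ia_iD_if-\langle a,x\rangle f\Big)\Big]=\sum_ia_i\zeta_i.$$

*If $f\ge0$, then $\zeta_i\le\mathbb E[\bar f_i\,\mathbf 1[i\in P]]$.*

**Proof:** The product rule gives $\mathbb E[x_iZf]=\mathbb E[D_i(Zf)]=\mathbb E[ZD_if]-\zeta_i$. Furthermore, $D_ih$ equals $1/2$ on the edges whose lower endpoint has $i\in P$, and is nonpositive elsewhere. ∎

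The main step is to show that no k-DNF turns on more sharply than $F_b$ does. We state this with a scale factor $\sigma$ so that it covers both Theorems 3 and 5.

**Lemma 9** *Consider a sequence of k-DNFs $h$ with $k\to\infty$, statistics $U=\langle w,x\rangle$ with $w\ge0$ and $\|w\|_\infty\to0$, and numbers $\sigma>0$. Let $\rho$ be a fixed smooth positive function. Suppose that:*

1. *$\sigma\Pr[U\in I]\to\int_I\rho$ for every bounded interval $I$, and $\sigma\,\mathbb Ee^{-|U|}=O(1)$.*
2. *There are vectors $a\in[0,1]^n$ with $\langle a,w\rangle/k\to1$ such that, for every $R$,*
$$\sigma\,\mathbb E\Big[\Big|\frac{\langle a,x\rangle}k+\frac{\rho'(U)}{\rho(U)}\Big|\,\mathbf 1[|U|\le R]\Big]\to0.$$

*Then, along a subsequence, $\sigma\Pr[h=1,U\in I]\to\int_Ip\rho$ for all bounded intervals $I$ and some $p:\mathbb R\to[0,1]$. Moreover, whenever $(p-F_b)\rho$ is integrable with integral zero,*

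$$\int_{-\infty}^0p\rho\ge\int_{-\infty}^0F_b\rho\qquad\text{and}\qquad\int_0^\infty(1-p)\rho\ge\int_0^\infty(1-F_b)\rho.\tag{3}$$

**Proof of Lemma 9:** The measures in question are dominated by $\sigma\Pr[U\in\cdot]$, so $p$ exists by vague compactness. Put $q=1-p$, $\lambda(u)=e^{u-b}$, and $q_*=e^{-\lambda}=1-F_b$.

Let $f\ge0$ be smooth with compact support. We apply Lemma 8 to $f(U)$ and multiply by $\sigma/k$. We have $D_if(U)=w_if'(U)+O(w_i^2)$, with the error supported on a bounded range of $U$. Also, $\sum_ia_iw_i^2/k\to0$. So the left side converges to $\int q\,(f\rho)'$.

On the right side, $\bar f_i\le f(U)+o(1)e^{-|U|}$ uniformly in $i$. Inequality (2) with weight $e^{-|U|}$ gives $\sigma\,\mathbb E[e^{-|U|}|P|]/k=O(1)$. So the right side is at most $\sigma\,\mathbb E[f(U)|P|]/k+o(1)$.

For fixed $\eta>0$, the function $f_\eta=fe^{-\lambda}+\eta e^{-|u|}$ has a Lipschitz logarithm. Thus (1) applies to $f_\eta(U)$ with some $z\to1$. Put $Y=|P|\ln(1+z/k)=(1+o(1))|P|/k$. The inequality $Y\le e^{Y-\lambda}+\lambda-1$, together with (1), gives

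$$\mathbb E[f(U)ZY]\le\mathbb Ef_\eta(U)+\mathbb E[f(U)Z(\lambda(U)-1)].$$

Multiplying by $\sigma$, and letting $n\to\infty$ and then $\eta\to0$, we obtain

$$\int q\,(f\rho)'\le\int f\rho\,\big(q_*+(\lambda-1)q\big).$$

Since $q_*'=-\lambda q_*$, equality holds here when $q$ is replaced by $q_*$. Subtract that equality and substitute $f\rho=\varphi\,e^{\lambda(u)-u}$. We find that

$$\int(q-q_*)\,e^{\lambda(u)-u}\,\varphi'(u)\,du\le0$$

for every smooth, compactly supported $\varphi\ge0$. Hence $(q-q_*)e^{\lambda(u)-u}$ agrees almost everywhere with a nondecreasing function.

Now $q-q_*=F_b-p$. So there is $u_0\in[-\infty,\infty]$ such that, almost everywhere, $p\ge F_b$ to the left of $u_0$ and $p\le F_b$ to its right. This gives the first inequality of (3) if $u_0\ge0$, and the second if $u_0\le0$. When $\int(p-F_b)\rho=0$, the two inequalities are equivalent. ∎

For the upper bounds we use a weighted, Poissonized form of the construction of Talagrand and of O'Donnell and Wimmer.

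**Lemma 10** *Let $\pi$ be a probability vector. Let $h$ have a Poisson number of independent terms, with mean $2^ke^{-b}$, each the conjunction of $k$ independent draws of a variable from $\pi$. Put $U=k\langle\pi,x\rangle$. Then*

$$\Pr_h[h(x)=1]=F_{b,k}(U):=1-\exp\big(-e^{-b}(1+U/k)^k\big).$$

*If $|\varphi|\le1$, the variance of $\mathbb E_x[\varphi h]$ is at most $e^{-b}(2/3)^k+\exp(-1/(72\|\pi\|_2^2))$.*

**Proof:** The number of terms satisfied by $x$ is Poisson with mean $e^{-b}(1+U/k)^k$. The number satisfied by both $x$ and $x'$ has mean $\lambda=2^ke^{-b}W^k$, where $W=\pi\{i:x_i=x_i'=1\}$. The covariance of $h(x)$ and $h(x')$ is $\Pr[h(x)=h(x')=0](1-e^{-\lambda})$, which lies between $0$ and $\min(1,\lambda)$. For independent $x$ and $x'$, Hoeffding's inequality gives $\Pr[W>1/3]\le\exp(-1/(72\|\pi\|_2^2))$. ∎

As $k\to\infty$, we have $F_{b,k}\to F_b$ locally uniformly. Also, $F_{b,k}(u)\le e^{u-b}$, and $1-F_{b,k}(u)\le\exp(-e^{-b}u)$ for $u\ge0$.

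**Proof of Theorem 3:** For part 1, take optimal explanations along a subsequence on which $\varepsilon^*$ tends to its lower limit. Apply Lemma 9 with $U=\kappa S$, $\sigma=1$, $a=\theta/\theta_1$, and $\rho$ the density of $\kappa g$. The first hypothesis follows from Theorem 7. The second holds because $\langle a,w\rangle/k=\kappa/(k\theta_1)$, $\langle a,x\rangle/k=S/(k\theta_1)$, and $\rho'(U)/\rho(U)=-S/\kappa$.

By tightness, the plausibility converges to $\mu'=\int p\rho\ge\mu$. If $\mu'<1$, choose $b'$ with $\int F_{b'}\rho=\mu'$. By (3), the limiting error is at least $\mathcal E(\kappa,\mu')$.

The function $F_b$ is log-concave, since its derivative is. So $F_{b'}/F_b$ is nonincreasing when $b'\le b$, which gives $\mathcal E(\kappa,\mu')\ge\mathcal E(\kappa,\mu)$. If instead $\mu'=1$, the limiting error is $1/2\ge\mathcal E(\kappa,\mu)$.

For part 2, apply Lemma 10 with $\pi=\theta/A$. Then $U$ converges in law to $\kappa g$, and $\|\pi\|_2=1/A\le\theta_1\to0$. So $\Pr[h=1]$ and $\Pr[h=1,S<0]$ converge in probability to $\int F_b\rho$ and $\int_{-\infty}^0F_b\rho$. Now let $b$ increase to the value that defines $\mathcal E(\kappa,\mu)$. ∎

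**Proof of Corollary 4:** Deleting the terms with more than $\kappa\sqrt n+n^{1/4}$ literals changes the DNF on at most a $2^{-n^{1/4}}$ fraction of the cube. Apply Lemma 9 as above. If the limiting plausibility is 0 or 1, the disagreement tends to $1/2\ge\Delta(\kappa)$. Otherwise, adding the inequalities in (3) bounds the limiting disagreement below by the probability that $\mathbf 1[g\ge0]\ne\mathbf 1[\kappa g+G\ge b]$, for some $b$. This probability is $\mathbb E|\Phi((b-G)/\kappa)-\frac12|$.

Lemma 10 with $k=\lfloor\kappa\sqrt n-n^{1/4}\rfloor$ attains this value for any fixed $b$, and meets the size bound with probability $1-o(1)$. Finally, $\kappa|\Phi(y/\kappa)-\frac12|$ increases to $|y|/\sqrt{2\pi}$ as $\kappa\to\infty$. The minimizing $b$ therefore stays bounded, and the last claim follows. ∎

**Proof of Theorem 5:** Put $\kappa=k/A$, $U=\kappa S$, and $\sigma=\sqrt{2\pi}\,\kappa$. Since $\sigma\beta\to0$, Theorem 7 gives $\sigma\Pr[U\in I]\to|I|$, with a uniform bound over unit intervals. Write $e_-=\Pr[h=1,S<0]$ and $e_+=\Pr[h=0,S\ge0]$. Then

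$$\Pr[h=1]=\tfrac12+e_--e_++o(1/\sigma).\tag{4}$$

We note that $\int_{-\infty}^0F_b=\mathbb E(G-b)_+$ and $\int_0^\infty(1-F_b)=\mathbb E(b-G)_+$. Their difference is $\mathbb EG-b$.

*Upper bound for $\mu=1/2$.* Use Lemma 10 with $\pi=\theta/A$ and a fixed $b<\mathbb EG$. The variance is $e^{-\Omega(\sqrt n)}$, whereas $\sigma=o(\sqrt n)$. Using the tail bounds for $F_{b,k}$, we get $\sigma e_-\to\mathbb E(G-b)_+$ and $\sigma e_+\to\mathbb E(b-G)_+$ in probability. By (4), the plausibility is at least $1/2$ and the error is $(2+o(1))e_-$. Now let $b$ increase to $\mathbb EG$.

*Lower bound for $\mu=1/2$.* Lemma 9 applies with $\rho=1$ and $a=(1,\dots,1)$. Indeed, $\langle a,w\rangle=k$, and Cauchy–Schwarz bounds the expression in its second hypothesis by $O(\sqrt{\sigma n}/k)=O(\kappa^{-1/2})$.

For optimal $h$, the upper bound gives $\sigma e_-=O(1)$. Then (4) gives $\sigma e_+\le\sigma e_-+o(1)$ and $\Pr[h=1]\to1/2$. Along any subsequence on which $\sigma e_-$ converges and $p$ exists, the limit of $\sigma e_-$ is at least both $\int_{-\infty}^0p$ and $\int_0^\infty(1-p)$. These integrals are thus finite, and we may choose $b$ with $\int(p-F_b)=0$. By (3),

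$$\lim\sigma e_-\ge\max\{\mathbb E(G-b)_+,\ \mathbb E(b-G)_+\}\ge\mathbb E(G-\mathbb EG)_+ .$$

*Upper bound for $\mu<1/2$.* Let $t=\Phi^{-1}(1-\mu)$ and fix $\delta\in(0,t)$. Use Lemma 10 with $\pi=\theta/A$ and $b=\kappa(t-\delta)$. Each point with $S\ge t-\delta/2$ is accepted with probability $1-o(1)$, so the plausibility exceeds $\mu$ with probability $1-o(1)$. Also, $\mathbb E_h[e_-]\le e^{-b}$. Markov's inequality gives $\varepsilon^*=O(e^{-\kappa(t-\delta)})$.

*Lower bound for $\mu<1/2$.* Suppose that $\Pr[h=1]\ge\mu$. For a large constant $R$, the event that $h(x)=1$ and $-R\le S\le t+\delta$ has probability $\Omega(1)$. Obtain $x'$ from $x$ by resetting each coordinate to $-1$ independently with probability $\eta=(t+2\delta)/A$.

For $x$ in this event, a chosen satisfied term survives with probability at least $(1-\eta)^k$. Given that it survives, the decrease in $S$ has mean at least $\eta(A-R-2k\theta_1)=t+2\delta-o(1)$ and variance at most $4\eta=o(1)$. So $x'$ lies in the set $\{h=1,S<0\}$ with probability at least $e^{-(t+2\delta+o(1))\kappa}$.

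The law of $x'$ has density $\prod_i(1-\eta x_i)$. Since $n\eta^2=O(1)$, this density is bounded in $L^r$ for each fixed $r>1$. By Hölder's inequality, the probability above is $O(e_-^{1-1/r})$. The error of $h$ is at least $e_-$, so letting $r\to\infty$ and $\delta\to0$ completes the proof. ∎

## Evaluation of the Known Algorithms

We now compare the three algorithms tested by Zhang et al. with the optimum. Put $\alpha(h)=\mathbb E[h\,(2c-1)]$, so that the advantage of $h$ is $\alpha(h)/(2\Pr[h=1])$.

Suppose that $h$ depends only on a set $J$ of attributes with $v=\sum_{i\in J}\theta_i^2\le1/2$. Applying Theorem 7 to the other attributes and expanding $\Phi$ at zero gives

$$\alpha(h)=\sqrt{2/\pi}\sum_{i\in J}\theta_i\,\mathbb E[hx_i]+O(v^{3/2}+\beta).\tag{5}$$

For a Gaussian rule, $\beta=O(n^{-1/2})$.

### The low-degree algorithm

The algorithm is given $m$ examples, a coverage target, and the $d=\Theta(n^k)$ terms on $k$ distinct attributes. For each threshold $X$, it proceeds as follows.

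1. It keeps the terms with at most $X$ counterexamples.
2. It ignores the counterexamples that lie in more than $\Theta(\sqrt{d/\log m})$ kept terms.
3. It repeatedly adds the kept term with the least ratio of counterexamples to newly covered examples, until the target is met.

It returns the candidate with the least empirical error.

**Theorem 11** *Fix integers $k,r\ge1$ and let $\mu=1-(1-2^{-k})^r$. Fix a target $\mu_0$ with $1-(1-2^{-k})^{r-1}<\mu_0<\mu$. On a Gaussian rule with $m=n^{k+2}$ examples, the low-degree algorithm returns, with probability $1-o(1)$, an explanation with plausibility at least $\mu_0-o(1)$ and advantage at least $(1-o(1))c_k\Gamma$, where*

$$c_k=\frac k{(2^k-1)\ln\frac{2^k}{2^k-1}}.$$

*For large $n$, no k-DNF of plausibility at least $\mu$ has more than $1.09$ times this advantage.*

**Proof:** Let $\tau=\sqrt{2\ln n/n}$. There are $2^{O(n^k)}$ k-DNFs, so all their empirical statistics are accurate to $O(1/n)$ with high probability. It therefore suffices to find one good threshold $X$.

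Let $B$ be the *signed weight* of a term: the sum of $\theta_i$ over its positive literals, minus the sum over its negative ones. By (5), the term's error is $\frac12-B/\sqrt{2\pi}+o(\tau)$. Take the least $X$ that keeps all positive terms on the $rk$ heaviest attributes. Those attributes all have weight $(1+o(1))\tau$. Hence every kept term consists of positive literals of weight $(1+o(1))\tau$. By the Gaussian tail bound there are only $n^{o(1)}$ such attributes, so Step 2 ignores nothing.

All kept terms have the same number of counterexamples, up to a factor $1+o(1)$. Suppose that disjoint terms $T_1,\dots,T_j$ have been chosen, with $j<r$. A kept term $T$ newly covers a set of probability

$$2^{-k}\prod_{l\le j}\big(1-2^{-k+|T\cap T_l|}\big).$$

This is largest, by a constant factor, when $T$ shares no variable with any $T_l$, and such a kept term exists. So the algorithm chooses exactly $r$ disjoint terms.

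The resulting formula has plausibility $\mu$, and

$$\sum_i\mathbb E[hx_i]=rk\,2^{-k}(1-2^{-k})^{r-1}=c_k\,\psi(1-\mu).$$

Equation (5) gives the stated advantage. By Theorem 6, it remains to bound $1/(c_k\ln(1+1/k))$. For $k=1,\dots,5$, its values are approximately $1$, $1.064$, $1.083$, $1.085$, and $1.080$. For $k\ge6$, it is less than $(k+\frac12)/k<1.09$. ∎

### Tolerant Elimination and the greedy baseline

Both of these algorithms select the terms with the lowest individual errors. We analyze them with exact statistics. Order the terms on $k$ distinct attributes by increasing error, breaking ties in favor of larger signed weight. Call $h$ *sorted* if it is the disjunction of an initial segment of this order.

**Theorem 12** *If the weights are distinct and positive, every sorted k-DNF has $\alpha(h)=O(\sqrt k\,\theta_1)$.*

**Proof:** Consider a literal of sign $s$ on attribute $j$ in some term. Replace it by a positive literal on an unused attribute $i$ with $\theta_i>s\theta_j$. Given the term, the joint contribution of these two attributes to $S$ changes from uniform on $\{\theta_i+s\theta_j,\ s\theta_j-\theta_i\}$ to uniform on $\{\theta_i+s\theta_j,\ \theta_i-s\theta_j\}$. So the error does not increase, and the term moves earlier in the order.

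Hence, if $x$ has at least $k$ true attributes, the earliest term it satisfies consists of the first $k$ of them. We can therefore compute $h$ by reading attributes in order until $k$ true ones appear or none remain. The number $L$ of attributes read has $\mathbb EL\le2k$.

We finish as in the decision tree inequality of O'Donnell and Servedio (2007). Put $S_L=\sum_{i\le L}\theta_ix_i$ and $v_L=\sum_{i\le L}\theta_i^2$. Optional stopping gives $\mathbb ES_L^2=\mathbb Ev_L\le2k\theta_1^2$. When $v_L\le1/2$, Theorem 7 bounds the conditional mean of $2c-1$ by $O(|S_L|+\theta_1)$. The remaining case has probability at most $\min(1,4k\theta_1^2)\le2\sqrt k\,\theta_1$. ∎

For Gaussian rules and $\sqrt n\ll k\ll n/\log n$, the contrast is extreme. At a fixed plausibility $\mu<1/2$, sorted formulas have error $1/2-o(1)$, while the optimum is $e^{-\Theta(k/\sqrt n)}$.

## Conclusions and Open Problems

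We have determined how well k-DNFs can explain majority at width $\Theta(\sqrt n)$, and Gaussian threshold rules on either side of that width. In the setting of Theorem 11, little room remains to improve the low-degree algorithm. The proof also suggests why it beats the baseline: charging a term per newly covered example leads it to choose disjoint terms. The discounting of shared counterexamples plays no part in that proof.

Our results are asymptotic and concern the uniform distribution. They do not bound the worst-case approximation ratio, and they leave two questions open in this domain. First, for Gaussian weights and $k=\Theta(\sqrt n)$, Theorem 3 gives an upper bound, but we do not know the limiting error. Second, can $1/\ln(1+1/k)$ be replaced by $c_k$ in Theorem 6? This would close the remaining 9% gap.

## Appendix: Analysis of Narrow Explanations

**Proof of Theorem 6:** Put $\ell=\sqrt{2\ln(n/k^2)}$ and $\tau=\ell/\sqrt n$. Then $\ell\to\infty$, $k\tau\to0$, and $\beta=o(k\tau)$.

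*The weights.* We have $\mathbb E(|g|-\ell)_+^2\le e^{-\ell^2/2}=k^2/n$. Normalizing the Gaussian vector by its length rather than by $\sqrt n$ moves it by $O(n^{-1/2})$ in probability. Also, for fixed $\delta\in(0,1)$ and large $n$, we have $n\Pr[|g|\ge(1-\delta)\ell]\ge k^2(n/k^2)^\delta\gg k^2\ell$. By the Markov and Chernoff inequalities, with probability $1-o(1)$,

$$\|(\theta-\tau)_+\|_2=o(k\tau),\qquad\theta_{\lceil k^2\ell\rceil}\ge(1-o(1))\tau.\tag{6}$$

*An estimate for all k-DNFs.* Let $f$ be a fixed bounded Lipschitz function whose derivative is Lipschitz on each side of zero. Almost surely over the weights, $S$ never vanishes. We have

$$|D_if(S)-\theta_if'(S)|=O\big(\theta_i^2+\theta_i\mathbf 1[|S|\le2\theta_i]\big),$$

and $\Pr[|S|\le2\theta_i]=O(\theta_i+\beta)$. So Lemma 8 with $a=\theta$ gives

$$\mathbb E[Z(f'(S)-Sf(S))]=\sum_i\theta_i\zeta_i+O(\beta).$$

Since $\zeta_i=\mathbb E[x_i\bar f_ih]=\mathbb E[x_if(S)h]+O(\theta_i)$, Bessel's inequality gives $\|\zeta\|_2=O(1)$. By (6) and Cauchy–Schwarz, uniformly over $h$,

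$$\mathbb E[Z(f'(S)-Sf(S))]=\sum_i\min(\theta_i,\tau)\,\zeta_i+o(k\tau).\tag{7}$$

Let $M(t)=(1-\Phi(|t|))/\Phi'(t)$ be the Mills ratio. It is positive, it has the regularity required of $f$, and its logarithm is Lipschitz. It satisfies $M'(t)-tM(t)=-\operatorname{sgn}t$ for $t\ne0$, and $\mathbb EM(g)=\sqrt{2/\pi}$. We use (7) twice.

First, since $M$ is Lipschitz, the Stein equation $f'(t)-tf(t)=M(t)-\mathbb EM(g)$ has a solution with $f$, $f'$, and $f''$ bounded (Chen, Goldstein, and Shao 2011, Lemma 2.4). A satisfying assignment of a k-DNF has at most $k$ sensitive coordinates, so $\sum_i\mathbb E|D_ih|\le k$. For this $f$, the right side of (7) is therefore $O(k\tau)=o(1)$. Hence

$$\frac{\mathbb E[ZM(S)]}{\mathbb EM(S)}=1-\Pr[h=1]+o(1).$$

Second, take $f=M$. The left side of (7) is then $\alpha(h)$, and $\bar f_i\le(1+o(1))M(S)$. By Lemma 8, and by (2) with weight $M(S)$ and $z\to1$,

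$$\alpha(h)\le(1+o(1))\,\tau\,\mathbb E[M(S)|P|]+o(k\tau)\le\frac{\tau\sqrt{2/\pi}}{\ln(1+1/k)}\Big(\psi(1-\Pr[h=1])+o(1)\Big).$$

Divide by $2\Pr[h=1]$. Since $\psi(1-\mu)/\mu$ is decreasing in $\mu$, this proves the upper bound on the advantage.

*The construction for $k\to\infty$.* Apply Lemma 10 with $\pi$ uniform on the $N=\lceil k^2\min(k,\ell)\rceil$ heaviest attributes. Choose $b$ so that $F_b(0)=\mu'$, for a fixed $\mu'\in(\mu,1)$. Now $\mathbb EU^2=k^2/N\to0$, so the plausibility converges in probability to $\mu'$.

The second derivative of $F_{b,k}$ is bounded uniformly in $k$, and $F_{b,k}'(0)=\psi(1-\mu')$. Taylor expansion gives

$$\mathbb E_h\sum_{i\le N}\mathbb E[hx_i]=\frac Nk\,\mathbb E[U\,F_{b,k}(U)]=k\big(\psi(1-\mu')+o(1)\big).$$

Since $k^2\le N\le k^3$, the variance bound of Lemma 10 shows that this sum is within $o(1)$ of its mean with high probability.

Each $\mathbb E[hx_i]$ is nonnegative because $h$ is monotone. By (6), the attributes used have weight at least $(1-o(1))\tau$, and their total squared weight is $v=O(k^2\ell^3/n)$. Thus $v^{3/2}=o(k\tau)$, and (5) gives

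$$\alpha(h)\ge(1-o(1))\sqrt{2/\pi}\;k\tau\,\psi(1-\mu').$$

Letting $\mu'$ decrease to $\mu$ completes the proof. ∎
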